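\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.15in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ep}{\epsilon}
\newcommand{\lam}{\lambda}
\newcommand{\wt}{\widetilde}
\newcommand{\tot}[1]{\langle #1\rangle}

\title[Alternating Strings with Random Defects]{Trace Reconstruction of Alternating Strings with Random Defects}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Consider a random $n$-bit string in which each bit independently repeats its predecessor with probability $n^{-\alpha}$. For fixed $\alpha\in(0,1)$ and fixed deletion probability, we show that the number of traces needed to reconstruct the string is $n^{\min\{5\alpha/2,\,(1+3\alpha)/2,\,3/2\}}$, up to powers of $\log n$. We also show that $n^{3/2}(\log n)^{O(1)}$ traces suffice for every string with a bounded number of repeats.
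\end{abstract}

\maketitle

\section{Introduction}

A \textit{trace} of $x\in\{0,1\}^n$ is the subsequence that remains when the bits of $x$ are erased independently with probability $q$. Trace reconstruction asks how many independent traces determine $x$. Call an index $i$ a \textit{defect} of $x$ if $x_i=x_{i+1}$. For instance, $0101101001$ has defects at $4$ and $8$. A single defect in an alternating string is known to be hard to locate, because the deletions create many defects of their own. We ask what happens when there are many. Do they hide one another, or do they serve as landmarks?

To be precise, fix $q,\alpha\in(0,1)$. An \textit{$\alpha$-random string} of length $n$ has a uniform first bit, and each of $1,\dots,n-1$ is a defect independently with probability $n^{-\alpha}$. We want the least number of traces from which some procedure, knowing $n,q,\alpha$, finds such a string exactly with high probability. The probability is over the string, the traces, and any coins used by the procedure. Running time is not considered.

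Trace reconstruction goes back to Batu, Kannan, Khanna, and McGregor [1]. Holden and Lyons [2] introduced alternating padding. For an alternating string with one local alteration, they showed that detecting a shift of the alteration by two places takes between $\Omega(n^{5/4}/\sqrt{\log n})$ and $O(n^{3/2}\log n)$ traces. Chase [3] proved that $(01)^k1(01)^{k+1}$ and $(01)^{k+1}1(01)^k$ require $\Omega(n^{3/2}/\log^7n)$ traces. For arbitrary strings, Burudgunte, Valiant, and Wang [4] recently gave a quasipolynomial upper bound (see also [5]), and the preprint [6] gives the lower bound $n^{\Omega(\log\log n)}$. Uniformly random strings need only $n^{o(1)}$ traces [7]. Strings perturbed by noise of rate $\sigma$ need at most $n^{O(1/\sigma)}$ [8], a bound that is polynomial only for constant $\sigma$.

For $\alpha$-random strings, these results give a quasipolynomial upper bound and a lower bound of about $n^{3\alpha/2}$, the latter by applying [3] between the two neighbors of a defect. We determine the exponent for every $\alpha$. Let
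$$\gamma=\min\left\{\frac{5\alpha}{2},\frac{1+3\alpha}{2},\frac32\right\}=\begin{cases}5\alpha/2,&0<\alpha\le1/2,\\ (1+3\alpha)/2,&1/2\le\alpha\le2/3,\\ 3/2,&2/3\le\alpha<1.\end{cases}$$

\begin{theorem}\label{thm:main}
Fix $q,\alpha\in(0,1)$. There is $A=A(q,\alpha)$ such that the following hold for an $\alpha$-random string $x$ as $n\to\infty$.
\begin{enumerate}
\item[(i)] Every procedure using at most $n^\gamma/\log^An$ traces finds $x$ with probability $o(1)$.
\item[(ii)] Some procedure using at most $n^\gamma\log^An$ traces finds $x$ with probability $1-o(1)$.
\end{enumerate}
\end{theorem}

The three ranges have a simple heuristic explanation. If the place of a defect in the trace is known to within $R$, it takes about $R$ traces to see the defect at all. To measure exactly its distance from a known point $M$ bits away, we pay $\sqrt M$ to see it and a further factor $M$ to average out its fluctuations. Measuring from the start of the string therefore costs $n^{3/2}$. We may instead measure from an earlier defect, about $g=n^\alpha$ bits away. This costs $Rg^{3/2}$, since the earlier defect must be seen in the same trace. Counting bits gives $R=\sqrt n$, while matching the trace against the preceding $g^2$ bits of $x$ gives $R=g$. Part (i) says that nothing beats the best of these three methods.

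When $\alpha$ is small, $x$ contains clusters of defects at many different scales, and part (ii) requires us to resolve all of them at essentially no extra cost. The lemma that does this also has a worst case consequence.

\begin{theorem}\label{thm:bounded}
Fix $q\in(0,1)$ and $d\ge1$. There is $A=A(q,d)$ and a procedure that, from $n^{3/2}\log^An$ traces, reconstructs any $x\in\{0,1\}^n$ having at most $d$ defects with probability $1-o(1)$.
\end{theorem}

So no arrangement of boundedly many defects improves on the exponent in [3]. The closest earlier bound we know is $n^{O(d)}$, from the work of Sima and Bruck [9] on strings near a known string in edit distance.

Several of our ideas have precedents. The lower bound hides $01$-blocks with probability $q^2/2$, as in [2], and bounds the Hellinger distance by a second moment computation, as in [3]. Its expansion over sets of defects resembles the one used for directed polymers in weak disorder [10]. In the upper bound, alignment by block sums is adapted from [7]. Induction from scale $\sqrt h$ to scale $h$ through triple products is the strategy of [4]; the point here is a version for few defects that loses nothing in the exponent. Our base case uses analytic continuation in the gap lengths, in the manner of [8].

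The paper is organized as follows. Section 2 deduces Theorem 1(i) from an inequality for the Hellinger distance, which Section 3 proves. Section 4 proves Theorem 1(ii), assuming three lemmas whose proofs occupy Section 5. Section 6 proves Theorem 2.

\section{A Warmup to the Proof of the Lower Bound}

Throughout, $p=1-q$, $g=n^\alpha$, and $L=\log n$. The letters $A$ and $c$ denote positive constants that may change from line to line. They, and the constants implicit in $\lesssim$, $\asymp$, and $O(\cdot)$, may depend on $q,\alpha,d$. The notation $\wt O(\cdot)$ also hides powers of $L$. Other letters are local to the lower bound or to the upper bound.

Both bounds use hypercontractivity [11, Theorem 10.21]. Consider independent, finitely valued random variables whose values all have probability at least $\kappa$. If $f$ is a sum of terms, each depending on at most $k$ of the variables, then
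\begin{equation}\label{eqn:hyper}
\|f\|_r\le(r/\kappa)^{k/2}\|f\|_2\qquad(r\ge2).
\end{equation}

Let $\mu_y$ be the law of a trace of $y$, and let $d_H(\mu,\nu)^2=\sum_w(\sqrt{\mu(w)}-\sqrt{\nu(w)})^2$. Suppose $y$ is a concatenation of $N\ge3$ \textit{blocks}, each equal to $01$, $0$, or $1$. Let $S\subseteq\{1,\dots,N\}$ index the one-letter blocks. Take $a\in S\cap[N/4,3N/4]$ with $a+1\notin S$, and form $y'$ by exchanging blocks $a$ and $a+1$. Let $K$ be the largest number of points of $S$ in an interval of length $\sqrt N$, and put
$$\ep=\max_{v\in S\cup\{0,N+1\}}\ \sum_{v'\in S\setminus\{v\}}|v-v'|^{-1/2},\qquad\beta=\sum_{v\in S\setminus\{a\}}|v-a|^{-3/2}.$$

\begin{proposition}
There is $c=c(q)>0$ such that, if $K\ep\log N\le c$, then
\begin{equation}\label{eqn:main}
d_H(\mu_y,\mu_{y'})^2\lesssim KN^{-3/2}+K^2\beta N^{-1/2}.
\end{equation}
\end{proposition}

The case $S=\{a\}$ gives the worst case bound of [3] without its logarithms.

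\begin{proof}[Proof of Theorem \ref{thm:main}(i)]
Let $\ell=\min(n,\lfloor g^2/L^{11}\rfloor)$, and note that $\ell/g\ge n^c$. By union bounds, $x$ has the following properties with probability $1-o(1)$.
\begin{enumerate}
\item[(a)] The defects in $[1,\ell]$ are at distance at least $L^{10}$ from each other, from $0$, and from $\ell$.
\item[(b)] Every interval of length $g$ contains at most $L$ defects.
\item[(c)] The first defect $a^*$ after $\ell/2$ lies in $[\ell/2+g/L,\ell/2+gL]$, and the next one is at least $g/L$ later.
\end{enumerate}
Partition $\Z$ into \textit{cells}, each a progression with difference $2$ and $\lceil L\rceil$ terms. The \textit{class} of such an $x$ consists of the strings obtained by moving $a^*$ within its cell, keeping the first bit and the other defects. Any member determines the class, so distinct classes are disjoint. The members of a class are equally likely, satisfy (a)--(c) up to constant factors, and differ only within $O(L)$ of $a^*$.

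Take the length $\ell$ prefix of a member. Remove its first bit if that is $1$ and its last bit if that is $0$, and call the result $y$. Make each contiguous $01$ in $y$ a block and each remaining bit a block. The one-letter blocks correspond to the defects, with distances changed by bounded factors. We have $N\sim\ell/2$, and the moving defect corresponds to a block $a\sim N/2$. Moving it two places to the right replaces $y$ by $y'$. By (a)--(c),
$$K\lesssim L,\qquad\ep\lesssim L\cdot L^{-5}+L\sum_{1\le k\le\ell/g}(kg)^{-1/2}\lesssim L^{-4},\qquad\beta\lesssim L^{5/2}g^{-3/2}.$$
So \eqref{eqn:main} applies. Attaching traces of a common prefix and suffix cannot increase $d_H$. By the triangle inequality, any two members of a class have
$$d_H^2=\wt O\big(\ell^{-3/2}+\ell^{-1/2}g^{-3/2}\big)=\wt O(n^{-\gamma}).$$
The total variation distance between the laws of $T$ traces is at most $\sqrt T\,d_H$. This is $o(1)$ when $T\le n^\gamma/L^A$ and $A$ is large. Conditionally on any class, a procedure then succeeds with probability at most $1/L+o(1)$.
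\end{proof}

\section{Proving Inequality \eqref{eqn:main}}

\subsection{A More Informative Channel}

Every block has empty trace with probability at least $q^2$. We may therefore generate a trace as follows. Hide each block independently with probability $q^2/2$. Let each visible block emit a symbol from $\{\varnothing,0,1,01\}$, with the law that gives its trace the correct distribution. Then concatenate the symbols. We prove \eqref{eqn:main} for the list $w=(w_1,\dots,w_m)$ of emitted symbols, which suffices since the trace is a function of $w$.

The emission law $\nu$ of a $01$-block charges all four symbols. So a block $v\in S$ emits with density $1+\varphi_v$ relative to $\nu$, where $\varphi_v$ is bounded and has $\nu$-mean zero.

The law of $m$ is the same for $y$ and $y'$, and $\theta=m/N$ lies in $[1/4,1-q^2/4]$ with probability $1-O(e^{-cN})$. It thus suffices to prove \eqref{eqn:main} conditionally on such an $m$. The visible blocks then form a uniform $m$-subset. Let $F,F'$ be the two conditional densities of $w$ relative to $\nu^{\otimes m}$. In this section, norms refer to that measure.

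\subsection{A Closed Form Expression for $F$}

For $U=\{a_1<\dots<a_k\}\subseteq S$ and $j=(j_1<\dots<j_k)$, let $P_U(j)$ be the probability that $a_s$ is the $j_s$-th visible block for every $s$. Expanding the product of the densities gives
$$F=1+\sum_{k\ge1}F_k,\qquad F_k=\sum_j\sum_{|U|=k}P_U(j)\prod_{s=1}^k\varphi_{a_s}(w_{j_s}).$$
Terms with different tuples $j$ are orthogonal. Expand $F'$ in the same way.

Put $a_0=j_0=0$, $a_{k+1}=N+1$, $j_{k+1}=m+1$, and define the gaps $u_s=a_s-a_{s-1}$ and $v_s=j_s-j_{s-1}$. With $b(u,v)=\binom{u-1}{v-1}\theta^{v-1}(1-\theta)^{u-v}$, counting subsets gives
$$P_U(j)=\frac{\theta^k\prod_{s=1}^{k+1}b(u_s,v_s)}{\binom Nm\theta^m(1-\theta)^{N-m}}.$$
The denominator is $\asymp N^{-1/2}$. For the numerator we use
$$b(u,v)+\sqrt u\,|b(u+1,v)-b(u,v)|\lesssim u^{-1/2}e^{-2|v-\theta u|/\sqrt u}.$$
To see this, note that $b(u,v)$ is the coefficient of $z^{v-1}$ in $(1-\theta+\theta z)^{u-1}$, and that taking the difference in $u$ multiplies this polynomial by $\theta(z-1)$. Now apply Cauchy's formula on the circle $z=e^{\pm2/\sqrt u+it}$, $|t|\le\pi$, where the polynomial is $O(e^{\pm2\theta\sqrt u-cut^2})$.

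Write
$$\Pi_U=\prod_{s=1}^{k+1}u_s^{-1/2},\qquad\pi_U(j)=\prod_{s=1}^{k+1}e^{-2|v_s-\theta u_s|/\sqrt{u_s}}.$$
If $a\in U$, let $u_-,u_+$ be the gaps on the two sides of $a$, and let $U'$ be $U$ with $a$ replaced by $a+1$. Since $u_+\ge2$, the estimates above give
\begin{equation}\label{eqn:P}
\begin{split}
P_U(j)&\le A^k\sqrt N\,\Pi_U\pi_U(j),\\
|P_U(j)-P_{U'}(j)|&\le A^k\big(u_-^{-1/2}+u_+^{-1/2}\big)\sqrt N\,\Pi_U\pi_U(j).
\end{split}
\end{equation}

The next lemma says that different sets $U$ hardly interfere.

\begin{lemma}\label{lem:cs}
For $k\ge1$ and any numbers $c_U\ge0$,
$$\sum_j\Big(\sum_{|U|=k}c_U\sqrt N\,\Pi_U\pi_U(j)\Big)^2\le(AK)^k\sqrt N\sum_{|U|=k}c_U^2\Pi_U.$$
\end{lemma}

\begin{proof}
Fix $j$. Drop the last factor of $\pi_U(j)$, replace each $\sqrt{u_s}$ by $\sqrt{N+1}$, and sum over $a_k,\dots,a_1$ in turn. This gives $\sum_U\pi_U(j)\le(AK)^k$. By Cauchy--Schwarz, the left side of the lemma is at most
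$$(AK)^kN\sum_Uc_U^2\Pi_U^2\sum_j\pi_U(j).$$
Given $U$, choose $s^*$ with $u_{s^*}\ge N/(k+1)$. The gaps $v_s$ with $s\ne s^*$ determine $j$, so
$$\sum_j\pi_U(j)\le A^k\prod_{s\ne s^*}\sqrt{u_s}\le A^k\sqrt{(k+1)/N}\,\Pi_U^{-1}.\qedhere$$
\end{proof}

\subsection{Finishing the Proof of \eqref{eqn:main}}

Only sets containing $a$ contribute to $F-F'$. Orthogonality, \eqref{eqn:P}, and Lemma \ref{lem:cs} yield
\begin{align*}
\|F_k\|_2^2&\le(AK)^k\sqrt N\sum_{|U|=k}\Pi_U,\\
\|F_k-F_k'\|_2^2&\le(AK)^k\sqrt N\sum_{|U|=k,\ a\in U}\big(u_-^{-1}+u_+^{-1}\big)\Pi_U.
\end{align*}

Let $v<v'$ lie in $S\cup\{0,N+1\}$. Consider increasing chains from $v$ to $v'$ with $r$ interior points in $S$, each weighted by the product of its gaps to the power $-1/2$. Their total weight is at most
\begin{equation}\label{eqn:chain}
(r+1)^{3/2}\ep^r(v'-v)^{-1/2}.
\end{equation}
Indeed, one of the $r+1$ gaps is at least $(v'-v)/(r+1)$. After bounding its factor, we are left with two chains, rooted at $v$ and at $v'$. Summing over their points from the free ends costs $\ep$ per point.

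Now take $v=0$ and $v'=a$, and give the last gap the power $-3/2$. The same argument bounds the total weight by
\begin{equation}\label{eqn:chain2}
(r+1)^{3/2}\big(\ep^ra^{-3/2}+1_{r\ge1}\,\beta\ep^{r-1}a^{-1/2}\big).
\end{equation}
The first term covers the case in which the long gap is the last. In the other cases, the sum over the neighbor of $a$ costs $\beta$ in place of $\ep$. A symmetric bound holds to the right of $a$.

Split each $U\ni a$ at $a$, and use \eqref{eqn:chain2} on one side and \eqref{eqn:chain} on the other. As $a$ and $N+1-a$ are at least $N/4$, we get
$$\|F_k-F_k'\|_2^2\le(AK)^k\big(\ep^{k-1}N^{-3/2}+1_{k\ge2}\,\beta\ep^{k-2}N^{-1/2}\big).$$
Summing over $k$ shows that $\|F-F'\|_2^2$ is at most a constant times the right side of \eqref{eqn:main}.

Also, \eqref{eqn:chain} gives $\|F_k\|_2^2\le(AK\ep)^k$. With $r=2\log N$, \eqref{eqn:hyper} implies
$$\|F-1\|_r\le\sum_{k\ge1}(ArK\ep)^{k/2}\le\frac1{2e},$$
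provided the constant in the proposition is small. Hence $\nu^{\otimes m}(F<1/2)\le N^{-2}$. Finally,
$$\int(\sqrt F-\sqrt{F'})^2\le2\|F-F'\|_2^2+\int_{F<1/2}|F-F'|\le3\|F-F'\|_2^2+N^{-2},$$
which proves \eqref{eqn:main}. \qed

\section{Proving the Upper Bound}

\subsection{Polynomials in the Trace}

From now on bits are written as $\pm1$. Extend $x$ by setting $x_i=(-1)^i$ for $i\le0$ and $i>n$. This adds at most two defects, at $0$ and $n$. The resulting defect set $D$ determines $x$.

For a finite $B\subset\Z$ and $i\in\Z$, define $\Prob_i^B$ as follows. A walk starts at $I_0=i$ and has independent gaps $G_j=I_j-I_{j-1}$, with $\Prob(G_j=u)=pq^{u-1}$ for $u\ge1$. We observe
$$Y_j=(-1)^{G_j+|B\cap[I_{j-1},I_j)|},\qquad j\ge1.$$
When $B=D$, the $I_j$ are the retained positions and $Y_j=x_{I_{j-1}}x_{I_j}$. By simulating the deletions outside $[1,n]$, we can turn a trace of $x$ into a sample from $\Prob_i^D$ for any chosen $i\le0$.

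Let $\bar y=\E(-1)^{G_1}=-p/(1+q)$ and $\xi_j=(Y_j-\bar y)/\sqrt{1-\bar y^2}$. When $B=\emptyset$, the $\xi_j$ are independent, with mean $0$ and variance $1$. A \textit{polynomial} $\Phi$ is a multilinear polynomial in the $\xi_j$. Its \textit{range} is the largest index it uses. Its norm $\|\Phi\|$ is the $\ell^2$ norm of its coefficients, which is its $L^2$ norm when $B=\emptyset$. Write $\Phi_{[j]}$ for $\Phi$ with all indices increased by $j$.

A \textit{probe} is a polynomial all of whose monomials contain $\xi_1$. Distinct shifts of a probe are orthogonal. For a probe $\Psi$, put
$$\tot\Psi_B=p\sum_{k\in\Z}\E_k^B\Psi,\qquad m(B)=\tot{\xi_1}_B.$$
These are unchanged when $B$ is translated.

Each estimate below has a large parameter $M$. In this section $\log M\asymp L$. We call a quantity \textit{negligible} if it is $O(M^{-A})$ for every $A$, and write $\approx$ for equality up to a negligible error. Our polynomials have bounded degree, and their ranges and coefficients are $M^{O(1)}$. So events of negligible probability can be ignored in their expectations.

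We use two consequences of Chernoff's bound without further comment. First, over $O(M)$ steps, the walk stays within $\sqrt M\log M$ of its mean, except with negligible probability. Second, if $\Psi$ is a probe of range $r$ and $u\ge2r/p$, the part of $B$ outside $[k,k+u]$ affects $\E^B_k\Psi$ by $O(\|\Psi\|_\infty e^{-cu})$. Since $\E_k^\emptyset\Psi=0$, only those $k$ near points of $B$ matter in $\tot\Psi_B$, and the sum converges absolutely.

\begin{lemma}\label{lem:window}
Let $\lam=\log M$ and $s\ge\lam\sqrt M$. Suppose no point of $B$ has distance from $t$ in $(s,\lam^2s]$, and put $C=B\cap[t-s,t+s]$. Let $\Psi$ be a probe of range $O(s)$ and $\omega$ an affine function. If $\lam^2s/2\le t-i\le2M$ and $j_0=p(t-i)+O(s)$, then
$$\E_i^B\sum_{|j-j_0|\le\lam s}\omega(j)\Psi_{[j]}\approx p\sum_k\omega\big(p(k-i)+q\big)\,\E_k^C\Psi.$$
\end{lemma}

\begin{proof}
The walk visits $k>i$ with probability $p$. Given that it does, the time $J_k$ of the visit has law $1+\mathrm{Bin}(k-i-1,p)$. By the Markov property, the left side equals
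$$p\sum_{k>i}\E\big[\omega(J_k);\,|J_k-j_0|\le\lam s\big]\,\E_k^B\Psi.$$
The first expectation is negligible unless $|k-t|=O(\lam s)$. For those $k$ we have $\E_k^B\Psi\approx\E_k^C\Psi$, which is negligible unless $|k-t|=O(s)$. In that range the restriction on $J_k$ may be dropped, and $\E J_k=p(k-i)+q$.
\end{proof}

The next two lemmas are proved in Section 5. The first says that defects cannot cancel in $m(B)$. The second lets us recognize the shape of a cluster.

\begin{lemma}\label{lem:mass}
For every finite $B$, we have $m(B)\asymp|B|$.
\end{lemma}

\begin{lemma}\label{lem:cluster}
For every $d$ there is $A=A(q,d)$ with the following property. Let $C\ne\emptyset$ and $C'$ have diameters at most $h$, where $h\ge3$, and let $|C|+|C'|\le d$. If $C'$ is not a translate of $C$, there is a probe $\Psi$ of degree at most $A$ and range at most $Ah$ such that
$$\tot\Psi_C=1,\qquad\tot\Psi_{C'}=0,\qquad\|\Psi\|\le Ah\log^Ah.$$
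\end{lemma}

We also need to control fluctuations in the presence of defects.

\begin{lemma}\label{lem:tail}
Suppose $\Phi$ has bounded degree and its indices lie in an interval of length $u\ge L^2$. If $B$ has $\wt O(1)$ points in every interval of length $u$, then $|\Phi|=\wt O(\|\Phi\|)$ under $\Prob_i^B$, except with negligible probability.
\end{lemma}

\begin{proof}
Condition on the position $k$ of the walk just before the first index used. At negligible cost, replace $B$ by $B\cap[k,k+3u/p]$, which has $\kappa=\wt O(1)$ points. A string with $\kappa$ defects is an alternating string with $\kappa$ bits removed. Its trace is thus a trace of the alternating string, conditioned on an event of probability $q^\kappa$. Now apply \eqref{eqn:hyper} with $r=\kappa\log(1/q)+L^2$. For the alternating string, $|\Phi|$ exceeds $e\|\Phi\|_r=\wt O(\|\Phi\|)$ with probability at most $e^{-r}=q^\kappa e^{-L^2}$.
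\end{proof}

Let $\Sigma$ be a set of starting points. A \textit{test of cost $V$} for $B,B'$ from $\Sigma$ is a polynomial $\Phi$ with numbers $v,v'$ such that $|v-v'|\gtrsim1$ and, for all $i\in\Sigma$,
$$\E_i^B\Phi\approx v,\qquad\E_i^{B'}\Phi\approx v',$$
while $\Phi^2\le V$ under both laws, except with negligible probability. Given $T$ independent samples, we truncate $\Phi$ at $\pm\sqrt V$, average, and choose the nearer of $v,v'$. By Hoeffding's inequality, the error probability is at most $2e^{-cT/V}$. The same holds if each sample has its own random starting point, lying in $\Sigma$ except with negligible probability.

\subsection{Measuring from a Known Position}

\begin{lemma}\label{lem:direct}
Suppose $B$ and $B'$ have $O(1)$ points in every interval of length $M^{0.6}$, and $t\in B\setminus B'$. Then there is a test of cost $\wt O(M^{3/2})$ from the point $t-M$.
\end{lemma}

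\begin{proof}
Let $\lam=\log M$. By pigeonholing, there is $s=\lam^{2k+1}\sqrt M$, with $0\le k=O(1)$, such that no point of $B\cup B'$ has distance from $t$ in $(s,\lam^2s]$. Let $C,C'$ be the parts of $B,B'$ in $[t-s,t+s]$, so that $t\in C\setminus C'$.

If $C'$ is not a translate of $C$, take $\Psi$ from Lemma \ref{lem:cluster} with $h=2s$, and let $\omega=1$. If $C'=C+\tau$, necessarily with $\tau\ne0$, take $\Psi=\xi_1$ and $\omega(j)=j$. For every real $z$,
\begin{equation}\label{eqn:signal}
\Big|p\sum_k\omega(pk+z)\big(\E_k^C\Psi-\E_k^{C'}\Psi\big)\Big|\gtrsim1,
\end{equation}
since the left side is $1$ in the first case and $p|\tau|m(C)$ in the second. In both cases,
\begin{equation}\label{eqn:noise}
\|\Psi\|^2\sum_{|j|\le\lam s}\omega(j)^2=\wt O(s^3)=\wt O(M^{3/2}).
\end{equation}
Let $\Phi=\sum_{|j|\le\lam s}\omega(j)\Psi_{[\lfloor pM\rfloor+j]}$. Lemma \ref{lem:window} and \eqref{eqn:signal} separate its two means. Lemma \ref{lem:tail} and \eqref{eqn:noise} bound its cost.
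\end{proof}

\subsection{Measuring from Another Defect}

Set
$$R=\min(\sqrt n,g)L^{17},\qquad Q=\lceil gL^{18}\rceil,\qquad Z=\lceil32/\alpha\rceil,\qquad H=10(Z+1)Q.$$
Call a set \textit{sparse} if it has at most $\lceil20/\alpha\rceil+2$ points in every interval of length $g^{0.9}$, and at most $2L$ points in every interval of length $g$. A union bound shows that $D$ is sparse with probability $1-o(1)$.

For the rest of this subsection assume $\alpha<2/3$, so that $g^{3/4}\le R\le Q/L$. Call $a\in B$ an \textit{anchor} for $(B,t)$ if the conditions
$$a'\in B,\qquad b\in B\cup\{t\},\qquad|b-t|\le Q,\qquad|(b-a')-(t-a)|\le g^{2/3}$$
force $a'=a$. In particular, no other point of $B$ is within $g^{2/3}$ of an anchor.

\begin{lemma}\label{lem:anchored}
Let $B,B'$ be sparse, with $t\in B\setminus B'$. Suppose $a$ is an anchor for both $(B,t)$ and $(B',t)$, and $9Q\le t-a\le H-9Q$. Then there is a test of cost $\wt O(Rg^{3/2})$ from $\Sigma=\{i:|i-(t-H)|\le R\}$.
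\end{lemma}

\begin{proof}
Take $\lam,s,C,C',\Psi,\omega$ as in the proof of Lemma \ref{lem:direct}, with $M=H$. Let $W=\lfloor\lam s\rfloor=\wt O(\sqrt g)$ and $l_0=\lfloor p(t-a)\rfloor$. Put $\phi(l)=\omega(l-l_0)$ for $|l-l_0|\le W$. If $\omega=1$, also put $\phi=-1$ on the next $2W+1$ integers. Let $\phi$ vanish elsewhere. In both cases $\sum_l\phi(l)=0$. Define
$$\Phi=\sum_{|j-pH|\le3R}\ \sum_l\phi(l)\,\xi_{j-l}\,\Psi_{[j]}.$$
Here $1\le j-l<j$ in every nonzero term. The terms are orthogonal, since the two smallest indices of a monomial determine $j$ and $l$. So \eqref{eqn:noise} gives $\|\Phi\|^2=\wt O(Rg^{3/2})$, and Lemma \ref{lem:tail} bounds the cost.

Fix $i\in\Sigma$. The Markov property gives $\E_i^B\Phi=\sum_k\chi(k)\E_k^B\Psi$, where
$$\chi(k)=\sum_{|j-pH|\le3R}\E_i^B\Big[\sum_l\phi(l)\xi_{j-l};\ I_j=k\Big].$$
Let $\xi^\emptyset$ be computed from the same walk but with no defects. Given $I_j=k$, the gaps $G_1,\dots,G_j$ are exchangeable. As $\sum\phi=0$, we may therefore replace $\xi$ by $\xi-\xi^\emptyset$ in $\chi(k)$ without changing its value. This difference vanishes at every step that does not cross a point of $B$.

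It follows that $\chi(k)$ is negligible unless $|k-t|=O(R)$ and $|(k-a')-(t-a)|=O(W)$ for some $a'\in B$. Also, $\E_k^B\Psi$ is negligible unless $|k-b|=O(s)$ for some $b\in B$. If all of these hold, the anchor property gives $a'=a$. Then $|b-t|=O(W)$, so $b\in C$. Thus only $k=t+O(s)$ matter, and for them $\E_k^B\Psi\approx\E_k^C\Psi$.

For such $k$, up to negligible error, the restriction on $j$ is automatic and only the step $[i',i'')$ containing $a$ contributes. That step contains no other point of $B$, so on it
$$\xi-\xi^\emptyset=-2(-1)^{i''-i'}/\sqrt{1-\bar y^2}.$$
The probability that the walk takes this step and visits $k$ is $p^3q^{i''-i'-1}$. Given this, $l$ has law $1+\mathrm{Bin}(k-i''-1,p)$. Steps longer than $s$ are negligible, and for the others $|l-l_0|\le W$ except with negligible probability. Hence
$$\chi(k)\approx\frac{2p^3}{\sqrt{1-\bar y^2}}\sum_{i'\le a<i''}(-q)^{i''-i'-1}\,\omega\big(p(k-i'')+q-l_0\big).$$
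The coefficients $(-q)^{i''-i'-1}$ sum to $(1+q)^{-2}$, and $\omega$ is affine. So the right side is $c_1p\,\omega(pk+z)$, where $c_1=c_1(q)>0$ and $z$ depends only on $q,a,t$. We conclude that
$$\E_i^B\Phi\approx c_1p\sum_k\omega(pk+z)\E_k^C\Psi,$$
and likewise for $B',C'$. These values do not depend on $i$, and \eqref{eqn:signal} separates them.
\end{proof}

We must now supply anchors and starting points. For $1\le z\le Z$, the $z$-th \textit{zone} of $t$ is the interval of radius $Q$ about $t-10zQ$. Say that $B$ is \textit{well anchored} at $t$ if, for more than $Z/2$ of the zones, $B$ meets the zone and its first point there is an anchor for $(B,t)$.

\begin{lemma}\label{lem:zones}
With probability $1-o(1)$, $D$ is well anchored at every $t\in(H,n]$.
\end{lemma}

\begin{proof}
Fix $t$ and condition on the defects in $[t-Q,t+Q]\cap[1,n-1]$. By sparsity we need only consider outcomes with $\wt O(1)$ of them. Together with $t$, and with $n$ if $n\le t+Q$, they include all possible $b$ in the definition of an anchor.

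A zone can fail only if it has no defect, or if there are defects $a\ne a'$ with $a$ in the zone and $a'-a$ in a fixed subset of $[-2Q,2Q]$ of size $\wt O(g^{2/3})$. This event has probability at most $e^{-Q/g}+\wt O(Qg^{2/3}/g^2)\le g^{-1/4}$. It depends only on the defects within $3Q$ of the center of the zone, so the $Z$ events are independent. The probability that at least half occur is at most $2^Zg^{-Z/8}=O(n^{-4})$. Sum over $t$.
\end{proof}

The following lemma is also proved in Section 5.

\begin{lemma}\label{lem:align}
With probability $1-o(1)$, $x$ has the following property. For each $t\in(H,n]$, there is a stopping time $\tau$ for $(Y_j)$, given by a fixed rule that uses only $x_1,\dots,x_t$, such that $|I_\tau-(t-H)|\le R$ under $\Prob_0^D$, except with negligible probability.
\end{lemma}

\subsection{Finishing the Proof of Theorem \ref{thm:main}}

Fix an $x$ for which $D$ is sparse and, if $\alpha<2/3$, Lemmas \ref{lem:zones} and \ref{lem:align} apply. We decide whether $t\in D$ for $t=0,1,\dots,n$ in turn, using the same $T$ traces each time.

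Suppose $D$ is known below $t$. A \textit{candidate} is a sparse subset of $[0,t+Q]$ that agrees with $D$ below $t$. If $\alpha<2/3$ and $t>H$, we also require it to be well anchored at $t$. There are $\exp(\wt O(1))$ candidates, and $D^*=D\cap[0,t+Q]$ is one of them. For each pair of candidates with $t\in B\setminus B'$, we run one test.
\begin{itemize}
\item If $\alpha\ge2/3$, use Lemma \ref{lem:direct} with $M=n$. It applies because $n^{0.6}\le g^{0.9}$.
\item If $\alpha<2/3$ and $t\le H$, use Lemma \ref{lem:direct} with $M=H$.
\item Otherwise, some zone provides an anchor for both $B$ and $B'$, and it is the same point since they agree below $t$. Apply Lemma \ref{lem:anchored} to $Y_{\tau+1},Y_{\tau+2},\dots$, with $\tau$ from Lemma \ref{lem:align}. Given $I_\tau$, this sequence has law $\Prob^D_{I_\tau}$.
\end{itemize}
In the first two cases the starting point $t-M$ is at most $0$, so it is available to us. In all cases the cost is $\wt O(n^\gamma)$. Each test reads beyond position $t+Q$ with negligible probability, so replacing $D^*$ by $D$ changes its truncated mean negligibly.

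Declare $t\in D$ exactly when some candidate containing $t$ beats every candidate not containing $t$. This is correct whenever $D^*$ wins all of its tests. As long as the earlier decisions are correct, the collection of tests depends only on $x$. So the probability of ever erring is at most
$$(n+1)\exp\big(\wt O(1)\big)\exp\big(-T/\wt O(n^\gamma)\big).$$
This is $o(1)$ for $T=\lfloor n^\gamma L^A\rfloor$ with $A$ large. \qed

\section{Remaining Proofs of Lemmas}

It remains to prove Lemmas \ref{lem:mass}, \ref{lem:cluster}, and \ref{lem:align}.

\begin{proof}[Proof of Lemma \ref{lem:mass}]
Let $\sigma_i=(-1)^{|B\cap(-\infty,i)|}$ and $f(\theta)=\sum_k(\sigma_{k+1}-\sigma_k)e^{ik\theta}$. We have
$$\E_k^BY_1-\bar y=\frac p2\sum_{u\ge1}(-q)^{u-1}(\sigma_{k+u}-\sigma_k)^2.$$
Parseval's identity and a geometric series give
\begin{align*}
\sqrt{1-\bar y^2}\;m(B)&=\frac{p^2}2\int_0^{2\pi}|f(\theta)|^2\sum_{u\ge1}(-q)^{u-1}\frac{1-\cos u\theta}{1-\cos\theta}\,\frac{d\theta}{2\pi}\\
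&=\frac{p^3}{2(1+q)}\int_0^{2\pi}\frac{|f(\theta)|^2}{1+2q\cos\theta+q^2}\,\frac{d\theta}{2\pi}.
\end{align*}
The denominator lies in $[p^2,4]$, and the mean of $|f|^2$ is $4|B|$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:cluster}]
If $C'=\emptyset$, take $\Psi=\xi_1/m(C)$. So assume both sets are nonempty. Their roles are then symmetric: if $\Psi$ works for $(C,C')$, then $(\xi_1-m(C)\Psi)/m(C')$ works for $(C',C)$.

\medskip
\noindent\textit{Bounded diameter.} Up to translating each set, there are finitely many pairs of bounded diameter. It is thus enough to show that $\tot\cdot_C$ is not a multiple of $\tot\cdot_{C'}$. Assume $|C|\ge|C'|$ and $\min C=0$, and suppose $\tot\cdot_C=\kappa\tot\cdot_{C'}$ on probes. Shifting indices does not change the sum defining $\tot\cdot_B$, because $\sum_i\Prob_i(I_j=k)=1$. So the identity extends to every function of finitely many $Y_j$ that has mean zero when $B=\emptyset$.

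Let $r=\max C+1$ and $f(Y_1,\dots,Y_r)=\prod_{k\in C}1_{Y_{k+1}=1}$. Let $f^B(i,u)$ be its value when $I_0=i$ and $(G_1,\dots,G_r)=u$, and put
$$N_B(u)=\sum_i\big(f^B(i,u)-f^\emptyset(i,u)\big)=O\big(|B|(u_1+\dots+u_r)\big).$$
Split $Y_1,Y_2,\dots$ into consecutive runs of lengths $l_1,\dots,l_r\ge1$, and evaluate $f$ at the products over these runs. Applying the identity to this function, centered, gives
$$\sum_u\big(N_C(u)-\kappa N_{C'}(u)\big)\prod_{k=1}^r\binom{u_k-1}{l_k-1}p^{l_k}q^{u_k-l_k}=0.$$
Multiply by $\prod w_k^{l_k-1}$, with $w_k\in[0,1)$, and sum over the $l_k$. We find that the power series $\sum_u(N_C(u)-\kappa N_{C'}(u))\prod z_k^{u_k-1}$ vanishes at $z_k=q+pw_k$, that is, on $[q,1)^r$. It converges in the unit polydisc, so its constant term is zero. But $N_B(1,\dots,1)$ counts the translates of $C$ contained in $B$. It equals $1$ for $B=C$ and $0$ for $B=C'$, a contradiction.

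\medskip
\noindent\textit{Large diameter.} We induct on $|C|+|C'|$. We may assume that $\min C=\min C'=0$, that $\max C=h\ge\max C'$, and that $h$ is large. For the rest of this proof, negligible refers to $M=h$, and $\lam=\log h$.

Choose $s=\lam^{2k+1}\sqrt h$, with $0\le k\le d^2$, such that no two points of $C\cup C'$ have distance in $(s,\lam^2s]$. Then $C\cup C'$ splits into groups $U_1<\dots<U_z$ of diameter at most $s$ and mutual distance more than $\lam^2s$, with $z\ge2$. Put $t_e=\min U_e$, and write $B_e=B\cap U_e$ for $B\in\{C,C'\}$.

We will look at the first group, the last group, and one chosen group $U_l$, which may be either of those. For $e\in\{1,l,z\}$, let $\Psi^e$ be a probe of range at most $r=O(s)$. Define
$$S_e=\sum_{|j-pt_e|\le\lam s}\omega_e(j)\Psi^e_{[j]},\qquad\Phi=\prod_{e\in\{l,z\}\setminus\{1\}}S_e,\qquad\Psi=\Psi^1\Phi_{[r]},$$
where $\omega_l$ is affine and $\omega_e=1$ for $e\ne l$. The factors use disjoint sets of variables, so their norms multiply. The product $\Psi$ is a probe of range $O(h)$.

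By the Markov property at time $r$,
$$\tot\Psi_B=\sum_k\psi^B(k)\,\E_k^B\Phi,\qquad\psi^B(k)=p\sum_i\E_i^B[\Psi^1;\,I_r=k].$$
Here $\psi^B(k)/p$ is the mean of $\Psi^1$ for a walk with independent gaps that ends at $I_r=k$. It is negligible unless $k$ is within $O(s)$ of a group. If that group is not $U_1$, a walk from $k$ has passed $h$ before the indices of $S_z$ begin, except with negligible probability. In that case $\E_k^B\Phi\approx0$. This is the purpose of the factor $S_z$.

For $k=O(s)$, we have $\psi^B(k)\approx\psi^{B_1}(k)$, and these values sum to $\tot{\Psi^1}_{B_1}$ up to negligible error. If $1<l<z$, condition on the walk up to the last index of $S_l$. Except with negligible probability it is then within $s$ of its mean, and Lemma \ref{lem:window} shows that the conditional mean of $S_z$ is $\approx\tot{\Psi^z}_{B_z}$. For every $l$, the one remaining factor $S_e$ is evaluated by Lemma \ref{lem:window} from $k$:
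\begin{equation}\label{eqn:Se}
\E_k^BS_e\approx p\sum_{k'}\omega_e\big(p(k'-k)+q\big)\E_{k'}^{B_e}\Psi^e.
\end{equation}
In particular, when $\omega_l=1$,
\begin{equation}\label{eqn:product}
\tot\Psi_B\approx\prod_{e\in\{1,l,z\}}\tot{\Psi^e}_{B_e}.
\end{equation}

\textit{Case 1: some $C'_l$ is not a translate of $C_l$.} If $C_z'=\emptyset$, take $l=z$. Otherwise both sets meet $U_1$ and $U_z$, and after exchanging them if necessary we have $C_l\ne\emptyset$. Either way, $C_1,C_l,C_z$ are nonempty. Let $\Psi^l$ be given by the inductive hypothesis for $(C_l,C_l')$ with diameter bound $s$. Let the other probes be $\xi_1$, and let $\omega_l=1$. By \eqref{eqn:product} and Lemma \ref{lem:mass},
$$\tot\Psi_C\gtrsim1,\qquad\tot\Psi_{C'}\approx0,\qquad\|\Psi\|\le(2\lam s+1)\|\Psi^l\|\le h\lam^{O(1)}.$$

\textit{Case 2: $C_e'=C_e+\tau_e$ for every $e$.} Then $\tau_1=0$, and $\tau_l\ne0$ for some $l>1$. Let all the probes be $\xi_1$, and let $\omega_l(j)=j-pt_l$. By \eqref{eqn:Se},
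$$\tot\Psi_{C'}-\tot\Psi_C\approx p\tau_l\prod_{e\in\{1,l,z\}}m(C_e),$$
which has absolute value $\gtrsim1$. We have $\tot\Psi_{C'}=O(s)$, because $\psi^B(k)$ and $\E_k^B\xi_1$ are now bounded and decay exponentially away from $B$. Also $\|\Psi\|\lesssim(\lam s)^2\le h\lam^{O(1)}$, and $m(C)\approx\sum_em(C_e)\approx m(C')$.

In both cases, the probe $\Psi-\tot\Psi_{C'}\xi_1/m(C')$ has total exactly $0$ on $C'$, total of absolute value $\gtrsim1$ on $C$, and norm at most $h\lam^{O(1)}$. The degree has grown by at most $2$. Rescaling completes the induction.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:align}]
If $t\le g^2L^{22}$, take $\tau=\lfloor p(t-H)\rfloor$. This works because $\sqrt t\,L\le R$. Otherwise $g<\sqrt n$ and $R=gL^{17}$. Put
$$\rho=1/g,\qquad b=\lceil gL^{16}\rceil,\qquad J=\lceil gL^5\rceil,\qquad\delta=\sqrt{Jb}\,L,\qquad t_0=t-H-Jb\ge1.$$
We will match the trace against the $J$ blocks of length $b$ that follow $t_0$.

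The process $X(i)=\sum_{k=2}^i(x_k+(1-2\rho)x_{k-1})$, $0\le i\le n$, is a martingale. Its increments from time $2$ on are bounded by $2$ and have conditional variance $4\rho(1-\rho)$. Moreover,
$$x_1+\dots+x_i=X(i)/(2-2\rho)+O(1).$$
Let $X_k(i)=X(i+kb)-X(i+(k-1)b)$. Freedman's inequality [12] bounds the probability that $X$ changes by at least $v$ over $u$ steps by $2\exp(-cv^2/(\rho u+v))$. Since $\rho b\sim L^{16}$ and $\rho\delta\sim L^{11.5}$, with probability $1-o(1)$ we have, wherever defined,
\begin{equation}\label{eqn:modulus}
|X_k(i)|\le L^9,\qquad|X(i)-X(i')|\le L^{6.8}\quad\text{for }|i-i'|\le2\delta.
\end{equation}
For $0\le i\le t_0-b$, both $X_k(t_0)X_k(i)$ and $X_k(t_0)^2-4\rho(1-\rho)b$ are martingale differences in $k$. Their $L^r$ norms are $\wt O(1)$ for each fixed $r$. By Burkholder's inequality, their sums over $k\le J$ have $L^r$ norm $\wt O(\sqrt J)$. As $J\ge n^\alpha$, Markov's inequality with large $r$ shows that, with probability $1-o(1)$, for all $t$ and all such $i$,
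\begin{equation}\label{eqn:corr}
\sum_{k=1}^JX_k(t_0)^2=(4+o(1))JL^{16},\qquad\Big|\sum_{k=1}^JX_k(t_0)X_k(i)\Big|\le J.
\end{equation}

Fix an $x$ satisfying \eqref{eqn:modulus} and \eqref{eqn:corr}. For $j\ge0$, put $j_k=j+\lfloor kpb\rfloor$ and define the score
$$\Theta_j=\sum_{k=1}^JX_k(t_0)\sum_{j_{k-1}<l\le j_k}x_{I_l}.$$
It can be computed from $x_1,\dots,x_t$ and $Y_1,\dots,Y_{j_J}$. The following statements hold for all $j$ with $I_j\le t_0+L^2$, except with negligible probability.

First, $|I_{j_k}-I_j-kb|\le\delta$ for all $k\le J$. Next, $\Theta_j$ is a sum over positions after $I_j$ of the retention indicator times a predictable coefficient of size at most $L^9$, and at most $2Jb$ positions are involved. By Azuma's inequality, replacing the indicators by $p$ changes $\Theta_j$ by at most $L^{10}\sqrt{Jb}=o(JL^{16})$. Finally, let $i\ge0$ satisfy $|i-I_j|\le L^2$. By \eqref{eqn:modulus}, moving each endpoint $I_{j_k}$ to $i+kb$ changes the result by $O(JL^{15.8})$. Therefore
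$$\Theta_j=\frac p{2-2\rho}\sum_{k=1}^JX_k(t_0)X_k(i)+o(JL^{16}).$$

By \eqref{eqn:corr}, the score is $o(JL^{16})$ while $I_j\le t_0-b$, and it is $(2p+o(1))JL^{16}$ when $I_j\in[t_0,t_0+L^2]$. The walk misses that interval with negligible probability. Let $j$ be the first index with $\Theta_j\ge pJL^{16}$, or $n$ if there is none before $n$, and set $\tau=j_J$. Then $t_0-b<I_j\le t_0+L^2$, so $|I_\tau-(t-H)|\le b+\delta\le R$.
\end{proof}

\section{Boundedly Many Defects}

Lemma \ref{lem:direct} makes no use of the randomness of $x$, and it gives the worst case result directly.

\begin{proof}[Proof of Theorem \ref{thm:bounded}]
Extend $x$ as in Section 4.1. Its defect set $D$ is one of the $n^{O(1)}$ subsets of $\{0,\dots,n\}$ with at most $d+2$ elements. For each pair of these, choose a point $t$ belonging to just one of them, and run the test of Lemma \ref{lem:direct} with $M=n$. Its starting point $t-n$ is at most $0$, and its cost is $\wt O(n^{3/2})$. With $n^{3/2}L^A$ traces and $A$ large, $D$ wins all of its tests with probability $1-o(1)$. No other set can then do so, and we output the string determined by the winner.
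\end{proof}

By Proposition 1 with $S=\{a\}$, or by [3], the exponent $3/2$ cannot be lowered for any $d\ge1$.

\end{document}
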